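# The Price of Discarding Information in Multi-view Self-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-view account of self-supervised learning holds that one objective can keep what downstream tasks need and discard what is specific to a view. Its guarantees are stated for sufficient or nearly sufficient representations, and compression generally destroys sufficiency. This paper determines what compression costs. We study two encoders that maximize their mutual information minus $\lambda$ times their conditional entropies, with no structural assumption on the views. For encoders acting on blocks of samples and $\lambda\ge2$, the worst-case information lost on a $K$-class task with redundancy error $\epsilon$ is

$$\Theta\big(\min\{\log K,\ \lambda^2\epsilon\log(K/\epsilon)\}\big),$$

with universal constants. The guarantee holds for all tasks at once. In the worst case, no equally compressed representation does better, even one designed with the labels. Encoders acting on one sample obey a different law. For binary tasks and $\lambda$ at least polylogarithmic in $1/\epsilon$, their worst-case loss is $\min\{1,\lambda\sqrt\epsilon\}$ up to logarithmic factors. In particular, a loss proportional to $\epsilon$ cannot be guaranteed for them even at a fixed large $\lambda$.

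## 1 Introduction

Self-supervised learning (SSL) trains encoders on two views $X$ and $S$ of the same datum and reuses them for a task $T$ that was not observed during training. Tsai et al. (2021) explain its success in two steps. First, if $I(X;T|S)\le\epsilon$, a representation $Z_X$ with $I(Z_X;S)=I(X;S)$ loses at most $\epsilon$ of the task-relevant information. Second, minimizing $H(Z_X|S)$ among such representations removes task-irrelevant information. They combine both aims in a weighted objective, and observe that performance is sensitive to the weight.

The two aims conflict. A deterministic representation can be sufficient and satisfy $H(Z_X|S)=0$ only if $I(X;S)$ equals the common information of Gács and Körner (1973). This fails, for example, for every dependent pair with a strictly positive joint probability table. The weighted objective therefore gives up some shared information, and it decides what to give up without seeing any task. This leads to our question:

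*How much task-relevant information must be lost in order to discard view-specific information, and does the self-supervised objective lose more than that?*

Our first contribution answers this question up to universal constants, for encoders that may act on blocks of samples. Suppose view-specific information is limited to a $1/\lambda$ fraction of the information shared by the two representations. Then the unavoidable worst-case loss has order $\lambda^2\epsilon\log(K/\epsilon)$, until it saturates at $\log K$. Every near-maximizer of the weighted objective achieves this order simultaneously for all tasks (Theorems 1 and 2).

Our second contribution concerns encoders that see one sample at a time. Their maximizers also preserve every redundant task, with loss $O(\lambda\sqrt\epsilon\log(K/\epsilon))$ (Theorem 3). The square root is necessary: we construct finite sources on which every global maximizer loses nearly this much (Theorem 4).

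## 2 A Multi-view Framework without Sufficiency

**Notations.** Logarithms are natural, and $h$ is the binary entropy. The letters $c,C$ denote positive universal constants that may change between occurrences. The views $(X,S)$ take values in standard Borel spaces and satisfy $I(X;S)<\infty$. A task $T$ is jointly distributed with them and takes at most $K\ge2$ values. We write $(X^n,S^n,T^n)$ for $n$ independent copies. The information distance

$$d(U,V)=H(U|V)+H(V|U)$$

satisfies the triangle inequality. Proofs of the theorems are in the appendices.

### 2.1 Multi-view Assumption

**Assumption 1 (Multi-view redundancy; Sridharan and Kakade, 2008).** For some $0<\epsilon\le1/2$,

$$I(X;T|S)\le\epsilon\qquad\text{and}\qquad I(S;T|X)\le\epsilon.$$

We call such a task *$\epsilon$-redundant*. Tsai et al. use only the first inequality. Both are needed when both views are compressed (see the end of Appendix C). We assume no conditional independence given the label, no spectral gap, and no bound on density ratios.

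### 2.2 Extracting and Discarding Information Simultaneously

**Definition 1 (Codes and their loss).** An *$n$-code* is a pair $Z=(Z_X,Z_S)=(F_X(X^n),F_S(S^n))$, where $F_X,F_S$ are deterministic measurable maps with finite ranges. Its loss on $T$ is

$$\ell(Z;T)=I(X;T)-\tfrac1nI(Z_X;T^n)=\tfrac1nI(X^n;T^n|Z_X).$$

Ordinary SSL has $n=1$. Larger $n$ is the usual block setting of information theory. It also describes one datum made of $n$ independent, identically distributed factors.

**Definition 2 (Composite objective).** For $\lambda\ge0$, let

$$\mathrm L_\lambda(Z)=I(Z_X;Z_S)-\lambda\,d(Z_X,Z_S).$$

Let $\mathrm L^*_1$ be its supremum over 1-codes, and let $\mathrm L^*_\infty$ be the supremum of $\mathrm L_\lambda/n$ over all $n$ and all $n$-codes. The optimization gaps of an $n$-code and of a 1-code are, respectively,

$$\mathrm{gap}_\infty(Z)=\mathrm L_\infty^*-\mathrm L_\lambda(Z)/n,\qquad \mathrm{gap}_1(Z)=\mathrm L_1^*-\mathrm L_\lambda(Z).$$

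A code is *$\lambda$-compressed* if $\lambda\,d(Z_X,Z_S)\le I(Z_X;Z_S)$.

A $\lambda$-compressed code satisfies $H(Z_X|S^n)\le H(Z_X)/(1+\lambda)$. Thus $\lambda$ controls the fraction of the representation that the other view cannot explain. Put

$$\Gamma(\lambda,\epsilon,K)=\min\{\log K,\ \lambda^2\epsilon\log(K/\epsilon)\}.$$

**Theorem 1 (Task-relevant information survives compression).** *For every pair of views, every $\lambda\ge0$, every $n$-code $Z$, and every $\epsilon$-redundant task,*

$$\ell(Z;T)\le4\,\mathrm{gap}_\infty(Z)+C(1+\lambda)^2\,\epsilon\log(K/\epsilon).$$

The bound does not involve $I(X;S)$ or the amount of shared information that the code has discarded. The gap does not depend on $T$, so one code serves all redundant tasks.

**Theorem 2 (The loss is unavoidable).** *For every $\lambda\ge2$, $0<\epsilon\le1/2$ and $K\ge2$, there are views with $\mathrm L_\infty^*=0$ and an $\epsilon$-redundant task such that, for every $n$ and every $n$-code,*

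$$\ell(Z;T)\ge c\,\Gamma(\lambda,\epsilon,K)-3\,\mathrm{gap}_\infty(Z).$$

Together, the theorems give a limit that applies to every training method.

**Corollary 1 (The optimal trade-off).** *Let $\lambda\ge2$.*

1. *For every pair of views and every $\xi>0$, one $\lambda$-compressed code loses at most $\xi+C\,\Gamma(\lambda,\epsilon,K)$ on every $\epsilon$-redundant $K$-class task, for all $\epsilon$ and $K$.*
2. *For every $\epsilon$ and $K$, there are views and an $\epsilon$-redundant task on which every $\lambda$-compressed code loses at least $c\,\Gamma(\lambda,\epsilon,K)$.*

Indeed, a code is $\lambda$-compressed exactly when $\mathrm L_\lambda\ge0$, and constant encoders have value zero. So there are $\lambda$-compressed codes with arbitrarily small gap, which gives the first claim. On the source of Theorem 2, every $\lambda$-compressed code has gap zero, which gives the second.

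### 2.3 Encoders that See One Sample

Theorem 1 compares a code with the best block code. We now compare a 1-code only with other 1-codes.

**Theorem 3 (A square-root guarantee).** *For every pair of views, every $\lambda\ge0$, every 1-code $Z$, and every $\epsilon$-redundant task,*

$$\ell(Z;T)\le2\,\mathrm{gap}_1(Z)+C(1+\lambda)\sqrt\epsilon\,\log(K/\epsilon).$$

**Theorem 4 (The square root is necessary).** *Let $0<\eta\le1$, $\lambda\ge C/\eta^2$ and $0<\epsilon\le1/2$. There are finite-valued views and a binary $\epsilon$-redundant task such that every 1-code satisfies*

$$\ell(Z;T)\ge c\min\{1,\ \lambda\sqrt\eta\;\epsilon^{1/2+\eta}\}-\mathrm{gap}_1(Z).$$

The source in Theorem 4 is finite, so exact maximizers exist, and all of them suffer this loss.

For $\epsilon\le1/e$, take $\eta=1/\log(1/\epsilon)$. When $\lambda\ge C\log^2(1/\epsilon)$, the worst-case loss of exact maximizers on binary tasks then lies between

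$$c\min\Big\{1,\ \frac{\lambda\sqrt\epsilon}{\sqrt{\log(1/\epsilon)}}\Big\}\qquad\text{and}\qquad C\min\big\{1,\ \lambda\sqrt\epsilon\log(1/\epsilon)\big\}.$$

For a fixed large $\lambda$, it is at least $c\,\epsilon^{1/2+C/\sqrt\lambda}$. Block maximizers at the same $\lambda$ lose only $O(\epsilon\log(1/\epsilon))$.

### 2.4 Connections with Practical Objectives and Bayes Error Rates

The contrastive objective is a variational lower bound on $I(Z_X;Z_S)$. The log-likelihood of predicting one code from the other is a variational lower bound on a negative conditional entropy. So $\mathrm L_\lambda$ is a discrete, symmetric form of the contrastive plus inverse predictive objective of Tsai et al. Replacing $\mathrm L_\lambda(Z)$ by such a lower bound only increases the gaps, and Theorems 1 and 3 remain valid.

The loss also controls classification. Let $P_e(U)=1-\mathbb E\max_tP(T=t|U)$. For a 1-code, Pinsker's inequality gives

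$$P_e(Z_X)-P_e(X)\le\mathbb E\,\mathrm{TV}(P_{T|X},P_{T|Z_X})\le\sqrt{\ell(Z;T)/2}.$$

For an $n$-code, the same bound holds on average over $i$ when $T_i$ is predicted from $Z_X$ and the earlier labels.

## 3 Controlled Constructions

**Why redundant tasks survive.** Suppose a code misses a redundant task. Each encoder can append a label sampled from its own posterior, using common randomness so that the two samples usually agree. This would increase the objective. The task appears only in this comparison code, and the learner never uses it. When $m$ labels are sampled jointly, the information gained grows like $m$, while the probability of disagreement grows like $\sqrt{m\epsilon}$. This is the advantage of blocks.

**Construction I: sliding windows.** The views are adjacent windows of length about $\lambda$ in an independent sequence. The task reads a random position under a smooth weight. A shift barely changes the task, but about $\lambda$ shifts make the window independent of its starting value. Constant encoders are then optimal. This gives the dependence on $K$ and on rare labels.

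**Construction II: Gaussian views.** For views with correlation $\cos\theta$, constant encoders are optimal once $\lambda\theta\sqrt{\log(1/\theta)}$ exceeds a universal constant, in every dimension. This supplies the remaining factor $\log\lambda$ in Theorem 2.

**Construction III: a tree of scales.** The task depends on a point of $[0,1]$, which both views observe with little noise. An encoder that separates $0$ from $1$ must either disagree with its partner somewhere or separate a nested sequence of ever closer points, down to the noise level. Both choices cost more than they gain. A covering graph of large girth turns this local obstruction into a statement about global maximizers.

## 4 Related Work

Sridharan and Kakade (2008) introduced the information-theoretic redundancy assumption. Federici et al. (2020) and Tsai et al. (2021) proposed discarding view-specific information, with guarantees under exact sufficiency. Wang et al. (2022) emphasized that minimal sufficient representations lose task information that is not shared. Our lower bounds concern a further loss, of information that *is* shared.

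Oko et al. (2025) and Lin and Mei (2025) extend downstream guarantees to approximately sufficient encoders. Their bounds grow with the deficit $I(X;S)-I(Z_X;S)$, or an $f$-divergence analogue. This deficit can be arbitrarily large at a maximizer of $\mathrm L_\lambda$, and Theorems 1 and 3 do not depend on it. Arora et al. (2019), Lee et al. (2021), Tosh et al. (2021) and HaoChen et al. (2021) prove guarantees for linear probes under latent-class, conditional-independence, redundancy or expansion assumptions. They do not constrain view-specific information.

Maximizing information between two encoders goes back to Becker and Hinton (1992). Pichler et al. (2016) and Dikshtein et al. (2022) study its rate-constrained form, without a downstream task.

Our proofs borrow several tools. Correlated sampling appears in Kleinberg and Tardos (2002) and Holenstein (2009). The collision formula we use appears in Moulton and Jiang (2018), and the rank bound comes from Li and El Gamal (2018). The square-root growth of disagreement under joint sampling underlies Raz (2011) and Barak et al. (2008). Chaining small Gaussian rotations is an idea of Kindler and O'Donnell (2012). We also use the I-MMSE identity of Guo et al. (2005) and a standard construction of covers of large girth.

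## 5 Conclusion

Multi-view redundancy alone suffices for a compressed self-supervised representation to preserve downstream tasks. With block encoders, the cost of compression has order $\min\{\log K,\lambda^2\epsilon\log(K/\epsilon)\}$, and the composite objective attains it. With single-sample encoders, the same objective can lose polynomially more.

These results concern population objectives, unrestricted finite-valued encoders and unrestricted downstream predictors. They say nothing about optimization algorithms or linear probes. We have not determined the sharp dependence as $\lambda\to0$. For single-sample encoders, the logarithmic factors and the exact exponent at fixed $\lambda$ remain open.

## References

- S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, D. Steurer. Rounding parallel repetitions of unique games. FOCS, 2008.
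- S. Becker, G. Hinton. Self-organizing neural network that discovers surfaces in random-dot stereograms. *Nature*, 1992.
- M. Dikshtein, O. Ordentlich, S. Shamai. The double-sided information bottleneck function. *Entropy* 24:1321, 2022.
- M. Federici, A. Dutta, P. Forré, N. Kushman, Z. Akata. Learning robust representations via multi-view information bottleneck. ICLR, 2020.
- P. Gács, J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory*, 1973.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- T. Holenstein. Parallel repetition: simplification and the no-signaling case. *Theory of Computing*, 2009.
- G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. CCC, 2012.
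- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.
- J. Lee, Q. Lei, N. Saunshi, J. Zhuo. Predicting what you already know helps: provable self-supervised learning. NeurIPS, 2021.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- L. Lin, S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538, 2025.
- R. Moulton, Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. arXiv preprint, 2018.
- K. Oko, L. Lin, Y. Cai, S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv preprint, 2025.
- G. Pichler, P. Piantanida, G. Matz. Distributed information-theoretic clustering. arXiv:1602.04605, 2016.
- R. Raz. A counterexample to strong parallel repetition. *SIAM J. Computing*, 2011.
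- K. Sridharan, S. Kakade. An information theoretic framework for multi-view learning. COLT, 2008.
- C. Tosh, A. Krishnamurthy, D. Hsu. Contrastive learning, multi-view redundancy, and linear models. ALT, 2021.
- Y.-H. H. Tsai, Y. Wu, R. Salakhutdinov, L.-P. Morency. Self-supervised learning from a multi-view perspective. ICLR, 2021. arXiv:2006.05576.
- H. Wang, X. Guo, Z.-H. Deng, Y. Lu. Rethinking minimal sufficient representation in contrastive learning. CVPR, 2022.

## A Preliminary Lemmas

Throughout, $\kappa=2\lambda+1$, $\|Y\|=(\mathbb E|Y|^2)^{1/2}$, and $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}\le\chi^2$, and that $\mathrm{Hel}^2$ is subadditive over products.

We use two consequences of $\mathrm{KL}\le\chi^2$. If $\sigma$ is a uniform sign and $Y\sim P^\sigma$, then

$$I(\sigma;Y)\le\sum\frac{(P^+-P^-)^2}{2(P^++P^-)}\le\mathrm{Hel}^2(P^+,P^-).\tag{1}$$

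If $B_p$ is the law on $\{\pm1\}$ with mean $p/2$, and $|p|,|q|\le1$, then

$$\mathrm{KL}(B_p\|B_q)\le(p-q)^2/3.\tag{2}$$

**Lemma 1 (Appending a code).** *Append a code $(U,V)$ to a code $(Z_X,Z_S)$. The resulting change $\Delta$ in $\mathrm L_\lambda$ satisfies*

$$2\Delta=(\kappa+1)\big[H(U|Z_X)+H(V|Z_S)\big]-2\kappa H(U,V|Z_X,Z_S),\tag{3}$$

$$2\Delta\ge H(U|Z_X)+H(V|Z_S)-\kappa\big[H(U|V,Z_X)+H(V|U,Z_S)\big].\tag{4}$$

*Proof.* We have $2\mathrm L_\lambda=(\kappa+1)[H(Z_X)+H(Z_S)]-2\kappa H(Z_X,Z_S)$, which gives (3). The last entropy in (3) is at most $H(V|Z_S)+H(U|V,Z_X)$, and also at most $H(U|Z_X)+H(V|U,Z_S)$. Adding these two bounds gives (4). ∎

Let $E=(E_u)$ be independent unit exponentials indexed by a finite set. For a law $P$ on that set, put $\mathsf s_E(P)=\arg\min_uE_u/P(u)$. This sample has law $P$.

**Lemma 2 (Correlated sampling).** *Let $P,P',Q$ be random laws and $Y$ a random variable, jointly independent of $E$. Suppose that $Y$ determines $Q$, that $P\ll Q$, and that $\mathbb E\,\mathrm{Hel}^2(P,P')\le\delta^2/9$. Put $U=\mathsf s_E(P)$, $V=\mathsf s_E(P')$ and $\iota=\log(P(U)/Q(U))$. Then $\Pr(U\ne V)\le\delta$. If $\delta\le1$, then*

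$$H(U|V,Y,E)\le2\delta\|\iota\|+3\delta\log(3/\delta).$$

*Proof.* First fix the three laws. For $P(u),P'(u)>0$, integrating over $E_u$ gives

$$\Pr(U=V=u)=\Big(\sum_v\max\Big\{\frac{P(v)}{P(u)},\frac{P'(v)}{P'(u)}\Big\}\Big)^{-1}\ge\frac{\min\{P(u),P'(u)\}}{1+\mathrm{TV}(P,P')}.$$

Hence

$$\Pr(U\ne V|U=u)\le r(u):=\big(1-P'(u)/P(u)\big)_++\mathrm{TV}(P,P'),$$

which also holds when $P'(u)=0$. Since $(1-x)_+\le2|1-\sqrt x|$, averaging over the laws gives $\|r(U)\|\le\delta$. Write $\mathcal E=\{U\ne V\}$. By Cauchy–Schwarz,

$$\delta_0:=\Pr(\mathcal E)\le\delta,\qquad\mathbb E[1_{\mathcal E}\,\iota_+]\le\delta\|\iota\|.$$

Let $N$ be the rank of $U$ when the points are sorted by $E_v/Q(v)$. Given the laws and $U=u$, the minimum $y=E_u/P(u)$ is a unit exponential. Given also $y$, the variables $E_v-yP(v)$, $v\ne u$, are independent unit exponentials. So $v$ precedes $u$ with probability at most $yP(u)Q(v)/Q(u)$.

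The conditional mean of $N$ given the laws and $U$ is therefore at most $1+e^\iota$, and $\mathbb E[Ne^{-\iota_+}]\le2$. Jensen's inequality on $\mathcal E$ yields

$$\mathbb E[1_{\mathcal E}\log N]\le\delta\|\iota\|+\delta_0\log(2/\delta_0).$$

Given $(V,Y,E)$, the integer $N1_{\mathcal E}$ determines $U$. Comparing the law of $N$ on $\mathcal E$ with the law $1/(j(j+1))$, we get

$$H(N1_{\mathcal E})\le h(\delta_0)+\delta_0\log2+2\,\mathbb E[1_{\mathcal E}\log N]\le2\delta\|\iota\|+3\delta_0\log(3/\delta_0).$$

Finally, $x\log(3/x)$ increases on $(0,1]$. ∎

## B Proofs for Theorems 1 and 3

The triangle inequality through $P_{T|X,S}$ and Assumption 1 give

$$\mathbb E\,\mathrm{Hel}^2(P_{T|X},P_{T|S})\le4\epsilon.\tag{5}$$

Write $\ell_X=\ell(Z;T)$, define $\ell_S$ symmetrically, and put $\bar\ell=(\ell_X+\ell_S)/2$ and $\Lambda=\log(K/\epsilon)>1$.

**Proof of Theorem 3.** Let $U=\mathsf s_E(P_{T|X})$ and $V=\mathsf s_E(P_{T|S})$, with $E$ independent of the data. The pair $(X,U)$ has the law of $(X,T)$. Therefore

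$$H(U|Z_X,E)=I(U,E;X|Z_X)\ge I(U;X|Z_X)=\ell_X,\tag{6}$$

and similarly for $V$. By (5) and Lemma 2, $\Pr(U\ne V)\le6\sqrt\epsilon$. Fano's inequality then bounds $H(U|V)$ and $H(V|U)$ by $C\sqrt\epsilon\Lambda$.

For each fixed $E$, appending $(U,V)$ gives a deterministic 1-code, so the objective increases by at most $\mathrm{gap}_1(Z)$. Averaging (4) over $E$ gives

$$2\,\mathrm{gap}_1(Z)\ge\ell_X+\ell_S-C\kappa\sqrt\epsilon\Lambda.\qquad∎$$

**Proof of Theorem 1.** Put $m=\lfloor1/(2304\kappa^2\epsilon)\rfloor$. If $m=0$, then $\ell_X\le\log K\le2304\kappa^2\epsilon\Lambda$ and we are done. Otherwise $\delta=6\sqrt{m\epsilon}$ satisfies

$$\frac1{12\kappa}\le\delta\le\frac1{8\kappa},\qquad\frac\delta m=\frac{36\epsilon}\delta\le432\kappa\epsilon,\qquad\log\frac3\delta\le\Lambda.\tag{7}$$

*The comparison code.* Take $m$ independent blocks of length $n$, with samples $(X_{ij},S_{ij})$ for $i\le n$ and $j\le m$. Apply $Z$ to each block, and call the resulting $mn$-code $\mathbf Z$. It has the same gap as $Z$. Using independent seeds $E=(E^1,\dots,E^n)$, define

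$$U_i=\mathsf s_{E^i}\Big(\bigotimes_{j\le m}P_{T|X=X_{ij}}\Big),\qquad V_i=\mathsf s_{E^i}\Big(\bigotimes_{j\le m}P_{T|S=S_{ij}}\Big).$$

The array $(X_{ij},U_{ij})$ consists of independent copies of $(X,T)$. As in (6),

$$H(U|\mathbf Z_X,E)\ge mn\,\ell_X.\tag{8}$$

*The cost of disagreement.* By the chain rule,

$$H(U|V,\mathbf Z_X,E)\le\sum_iH(U_i|V_i,Y_i,E^i),\qquad Y_i=(\mathbf Z_X,U_{<i}).$$

The seed $E^i$ is independent of the data and $Y_i$ jointly. By (5), Lemma 2 applies with our $\delta$ and with $Q$ the conditional law of $U_i$ given $Y_i$. This law is a product over $j$. So $\iota$ is a sum of $m$ independent copies of

$$\iota_i=\log\frac{P(T_i|X_i)}{P(T_i|Z_X,T_{<i})}.$$

The means $\ell_i=\mathbb E\iota_i$ are nonnegative and sum to $n\ell_X$. Moreover, $\mathbb Ee^{-\iota_i}\le1$ and $\mathbb Ee^{\iota_i}\le\mathbb E[1/P(T_i|Z_X,T_{<i})]\le K$.

For $B\ge2$ and all real $x$,

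$$x^2\le(2+B)(e^{-x}-1+x)+B^2e^{x-B}.$$

For $x\le B$, this follows from $e^{-x}-1+x\ge x^2/(2+x_+)$. For $x>B$, it holds because $x^2e^{-x}$ is decreasing. Taking $B=2\Lambda$ gives $\mathbb E\iota_i^2\le4\Lambda(\ell_i+\epsilon)$, and hence

$$\|\iota\|\le m\ell_i+2\sqrt{m\Lambda(\ell_i+\epsilon)}.$$

Summing over $i$ and using concavity, we obtain

$$\frac{H(U|V,\mathbf Z_X,E)}{mn}\le2\delta\ell_X+24\sqrt{\epsilon\Lambda(\ell_X+\epsilon)}+\frac{3\delta}m\log\frac3\delta.\tag{9}$$

*Conclusion.* Inequalities (8) and (9) also hold with the views exchanged. For each fixed $E$, appending $(U,V)$ increases the objective by at most $mn\,\mathrm{gap}_\infty(Z)$. Averaging (4) over $E$ and using (7),

$$\mathrm{gap}_\infty(Z)\ge\tfrac34\bar\ell-24\kappa\sqrt{\epsilon\Lambda(\bar\ell+\epsilon)}-1296\kappa^2\epsilon\Lambda.$$

The square-root term is at most $(\bar\ell+\epsilon)/4+576\kappa^2\epsilon\Lambda$. Thus $\ell_X\le2\bar\ell\le4\,\mathrm{gap}_\infty(Z)+C\kappa^2\epsilon\Lambda$. ∎

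## C Proof for Theorem 2

Call a pair of views *collapsing* if $\mathrm L_\lambda(Z)\le-H(Z_X)/3$ for every $n$ and every $n$-code. For such views, $\mathrm L^*_\infty=0$ and

$$\ell(Z;T)\ge I(X;T)-H(Z_X)/n\ge I(X;T)-3\,\mathrm{gap}_\infty(Z).$$

It therefore suffices to find collapsing views and an $\epsilon$-redundant task with $I(X;T)\ge c\Gamma$. In both constructions below, $T$ is generated from $X$ alone, so $I(S;T|X)=0$.

### C.1 Sliding Windows

Put $w=\lfloor\lambda\rfloor+1\ge3$ and $\rho=\min\{1,\lambda^2\epsilon/576\}$. Let $(\xi_j)_{j\in\mathbb Z}$ be independent. Each equals $0$ with probability $1-\rho$, and is otherwise uniform on $\{1,\dots,K-1\}$. For an independent uniform sign $\sigma$, set

$$X=(\xi_1,\dots,\xi_w),\qquad S=(\xi_{1+\sigma},\dots,\xi_{w+\sigma}).$$

*Collapse.* Take $n$ copies, each with its own sign. Let $Y_k$ consist of the $n$ windows shifted by $k$ times their signs. Both $(Y_k,Y_{k+1})$ and $(Y_{k+1},Y_k)$ have the law of $(X^n,S^n)$, while $Y_0$ and $Y_w$ are independent.

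Apply the two encoders alternately along $Y_0,\dots,Y_w$, once starting with each encoder. Adding the two triangle inequalities gives $H(Z_X)+H(Z_S)\le w\,d(Z_X,Z_S)$. Since $\kappa/w\ge5/3$,

$$2\mathrm L_\lambda=H(Z_X)+H(Z_S)-\kappa\,d(Z_X,Z_S)\le-\tfrac23H(Z_X).$$

*The task.* Let $r_j=\max\{0,\min(j-1,w-j)\}$ and $a_j=r_j^2/\sum_ir_i^2$. We have $\sum r_j\ge w^2/12$, so $\sum r_j^2\ge w^3/144$ and

$$\sum_j(\sqrt{a_{j+1}}-\sqrt{a_{j-1}})^2\le576/w^2.$$

Draw $J\sim a$ independently. Using an independent fair coin, set either $T=\xi_J$ or $T=0$.

Since $2\le J\le w-1$, the pair $(S,\sigma)$ determines $P_{T|X}$. Let $T'=J-\sigma$ if $T\ne0$, and $T'=0$ otherwise. Then $(S,T')$ determines $T$, so

$$I(X;T|S)\le I(\sigma;T|S)\le I(\sigma;T'|S).$$

The sign $\sigma$ is independent of $S$. Given $(S,\sigma)$, the variable $T'$ has mass $a_{j+\sigma}/2$ at each $j$ with $S_j\ne0$, and the remaining mass at zero. For $x,y\le1/2$ we have $|\sqrt{1-x}-\sqrt{1-y}|\le|\sqrt x-\sqrt y|$. So the atom at zero contributes no more to $\mathrm{Hel}^2$ than the other atoms together. By (1),

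$$I(X;T|S)\le\mathbb E\sum_{j:S_j\ne0}(\sqrt{a_{j+1}}-\sqrt{a_{j-1}})^2\le576\rho/w^2\le\epsilon.$$

On the event $T\ne0$, which is independent of $J$, we have $P(T|X)/P(T)\ge a_J(K-1)/\rho$. The contribution of $T=0$ to $I(X;T)$ is nonnegative by Jensen's inequality. Since $H(J)\le\log w\le\log(2\lambda)$,

$$I(X;T)\ge\frac\rho2\log\frac{K-1}{2\rho\lambda}.\tag{10}$$

### C.2 Gaussian Views

Say that jointly Gaussian vectors are *at angle $t$* if both are standard and their cross-covariance is $\cos t$ times the identity.

**Lemma 3.** *Let $X,S$ be at angle $\theta\in(0,1)$, in any dimension. For finite-valued $U=f(X)$ and $V=g(S)$,*

$$d(U,V)\ge\tfrac1{15}\,\theta\sqrt{\log(1/\theta)}\;H(U).$$

*Proof.* We use the I-MMSE identity (Guo et al., 2005). If $A$ has a finite second moment and $W_\gamma=\sqrt\gamma A+N'$, with independent standard Gaussian noise, then

$$I(A;W_\gamma)=\tfrac12\int_0^\gamma\|A-\mathbb E[A|W_u]\|^2du.$$

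Let $Y,Y'$ be finite-valued, with the noise independent of $(A,Y,Y')$. Subtracting two conditional versions of the identity gives

$$I(Y;W_\gamma|Y')=\tfrac12\int_0^\gamma\big\|\mathbb E[A|Y,Y',W_u]-\mathbb E[A|Y',W_u]\big\|^2du.\tag{11}$$

Let $\psi(t)=H(f(X)|f(X'))$ for $X,X'$ at angle $t$. Let $\Phi(\tau)=H(U|W)$, where $W$ is jointly Gaussian with $X$ and leaves conditional covariance $\tau^2I$. Then $\Phi(1)=H(U)$. Apply (11) with $A=X$ and $\gamma=\tau^{-2}-1$. It shows that $\Phi$ is locally Lipschitz on $(0,1]$ and that, almost everywhere,

$$\tau\Phi'(\tau)=\|\mu\|^2,\qquad\mu=\big(\mathbb E[X|U,W]-\mathbb E[X|W]\big)/\tau.\tag{12}$$

*Step 1: chaining.* Write $D=d(U,V)$. For $t\le2\theta$, there are vectors at angle $t$ from each other and at angle $\theta$ from $S$. To obtain them, take $S\cos\theta+N_i\sin\theta$ with suitably correlated noises $N_1,N_2$. The triangle inequality through $g(S)$ gives $\psi(t)\le D$.

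Rotating $X$ towards an independent copy shows that $\psi$ is subadditive. Hence $\psi(t)\le\lceil t/(2\theta)\rceil D\le tD/\theta$ for $\theta\le t\le\pi$. With $a=\pi D/\theta$, it follows that for $\theta\le s\le1$,

$$\psi(2\arcsin s)\le as,\qquad\Phi(s)\le\psi(\arcsin s)\le as/2.\tag{13}$$

*Step 2: an inequality across scales.* We claim that, for $0<s<1$,

$$4\,\psi(2\arcsin s)\,\Phi(s)\ge s^2\int_s^1\Phi'(\tau)^2\frac{d\tau}\tau.\tag{14}$$

Take independent standard Gaussians $A,N$. Put $\bar s=\sqrt{1-s^2}$, $X^\pm=\bar sA\pm sN$ and $U^\pm=f(X^\pm)$. The vectors $X^\pm$ are at angle $2\arcsin s$, and $H(U^\pm|A)=\Phi(s)$.

Let $W=\sqrt\gamma A+N'$ and $v=1/(1+\gamma)$. Given $W$, each $X^\pm$ has covariance $\tau^2I$, where $\tau^2=\bar s^2v+s^2$. Define $\mu^\pm$ from $(X^\pm,U^\pm,W)$ as in (12). Gaussian regression gives

$$\mathbb E[N|U^\pm,W]=\pm\frac s\tau\mu^\pm,\qquad\mathbb E[A|U^\pm,W]=\mathbb E[A|W]+\frac{\bar sv}\tau\mu^\pm.\tag{15}$$

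By (12) and (15), $\mathbb E\langle N,\mu^+-\mu^-\rangle=2s\Phi'(\tau)$. A law with mean $z$ has divergence at least $|z|^2/2$ from the standard Gaussian. Therefore

$$\|\mathbb E[N|U^+,U^-,A,W]\|^2\le2I(N;U^+,U^-|A)\le4\Phi(s).$$

Cauchy–Schwarz now gives

$$s^2\Phi'(\tau)^2\le\Phi(s)\,\|\mu^+-\mu^-\|^2.\tag{16}$$

By symmetry, the two estimates of $A$ in (15) are equally far from $\mathbb E[A|U^+,U^-,W]$. Each distance is thus at least $\frac{\bar sv}{2\tau}\|\mu^+-\mu^-\|$. Apply (11) with $Y=U^-$ and $Y'=U^+$, and substitute $|d\gamma|=2\tau\,d\tau/(\bar s^2v^2)$:

$$\psi(2\arcsin s)=H(U^-|U^+)\ge\frac14\int_s^1\|\mu^+-\mu^-\|^2\frac{d\tau}\tau.$$

Together with (16), this proves (14).

*Step 3: a differential inequality.* We may assume $H(U)>0$, so $a>0$ by (13). Put

$$\beta(s)=\Phi(s)/s,\qquad G(s)=H(U)^2+\int_s^1\beta(\tau)^2\frac{d\tau}\tau.$$

Since $\Phi'=\beta+\tau\beta'$, we have $\Phi'^2/\tau\ge\beta^2/\tau+(\beta^2)'$. The integral in (14) is therefore at least $G(s)-\beta(s)^2$. For $\theta\le s<1$, (13) and (14) give

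$$G(s)\le4a\beta(s)+\beta(s)^2\le4.5\,a\beta(s).$$

Hence $(1/G)'=\beta^2/(sG^2)\ge1/((4.5a)^2s)$. Integrating over $[\theta,1]$ yields $H(U)^{-2}\ge\log(1/\theta)/(4.5a)^2$. The lemma follows because $4.5\pi<15$. ∎

For $\lambda$ above a suitable universal constant, take $\theta=60/(\lambda\sqrt{\log\lambda})$, so that $\log(1/\theta)\ge\frac14\log\lambda$. Lemma 3 gives $\lambda\,d(Z_X,Z_S)\ge2H(Z_X)$ for every $n$-code, and the views collapse. For smaller $\lambda\ge2$, take $\theta=\pi/2$. These views are independent and also collapse. In both cases, $\theta^2\le C/(\lambda^2\log\lambda)$.

Use dimension $k=\lfloor\log_2K\rfloor$, and put $\zeta^2=\min\{1,3\epsilon/(k\theta^2)\}$. Given $X$, let $T\in\{\pm1\}^k$ have independent coordinates with laws $B_{\zeta\sin X_j}$. By (2), $I(X;T|S)\le k\zeta^2\theta^2/3\le\epsilon$. By Pinsker's inequality,

$$I(X;T)\ge\frac{k\zeta^2}8\,\mathbb E\sin^2X_1\ge c\min\{\log K,\ \lambda^2\epsilon\log\lambda\}.\tag{17}$$

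### C.3 Combining the Constructions

Put $M=(K-1)/\rho$. Since $\epsilon\ge576\rho/\lambda^2$, we have $K/\epsilon\le\lambda^2M$.

If $M<4\lambda^2$, then $\log(K/\epsilon)\le6\log\lambda$, and (17) is at least $c\Gamma$.

If $M\ge4\lambda^2$, then (10) is at least $(\rho/4)\log M$. When $\rho=1$, this is at least $c\log K$. When $\rho<1$, it is at least $c\lambda^2\epsilon\log(K/\epsilon)$, because $K/\epsilon\le M^2$. This proves Theorem 2. ∎

**Remark.** On the collapsing Gaussian views with $\theta<1$, the task $T=\operatorname{sign}(S_1)$ has $I(X;T|S)=0$ and $I(X;T)\ge c$. Every maximizer loses all of this information. So the first half of Assumption 1 alone cannot give a loss that vanishes with $\epsilon$.

## D Proof for Theorem 4

### D.1 The Source

Let $m$ be the smallest even integer at least $C_1/\eta$, and put $W=c_1\kappa$. The large constant $C_1$ and the small constant $c_1$ are fixed in D.3. Let $k\ge1$ be the smallest integer with $4^{-k}/m\le\epsilon$.

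We build a weighted bipartite tree with an $X$-side and an $S$-side. Each edge $e$ carries a law $\nu_e$ on at most three points of $[0,1]$. Consider the dyadic intervals $I\subseteq[0,1]$ of levels $j=0,\dots,k$, and put $w_I=(1+\eta)^j$.

- Each $I$ has a *pair vertex* on the $X$-side, associated with its two endpoints.
- Each $I$ of level less than $k$ has a *triple vertex* on the $X$-side, associated with its endpoints and midpoint. Three paths, called the *ramps* of $I$, lead to it from the pair vertices of $I$ and of its two halves. Each ramp has $m$ edges, each of weight $w_I$.
- On a ramp from a pair $\{x,y\}$ to a triple $\{x,y,z\}$, edge $t\in\{1,\dots,m\}$ gives $z$ the mass $\alpha_t=\frac13\big(\frac{t-1}{m-1}\big)^2$. The remaining mass is split equally between $x$ and $y$.
- Each pair vertex of level $k$ has a pendant *noisy edge* of weight $w_I$. The pair vertex of $[0,1]$ has a pendant *root edge* of weight $W$. Pendant edges carry the uniform law on their pair.

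All edges at a given pair vertex or triple vertex carry the same law.

Replace every edge by $R$ parallel edges. Take a finite covering graph of this multigraph with girth greater than $2M$, where $M=(3R^2)^\kappa$. The integer $R$ is fixed in D.4.

Such covers exist. For a multigraph with vertex set $\mathcal V$ and edge set $\mathcal E$, consider the cover on $\mathcal V\times\{0,1\}^{\mathcal E}$ in which crossing $e$ flips coordinate $e$. A cycle in this cover projects to a closed non-backtracking walk that uses each edge an even number of times. So the girth at least doubles, and we can iterate.

Now generate the data as follows.

1. Draw a tree edge $e$ with probability proportional to its weight.
2. Draw a uniform edge $(a,b)$ of the cover above $e$, with $a$ on the $X$-side.
3. Independently given $e$, draw $p\sim\nu_e$. Put $q=p$, unless $e$ is noisy. In that case, draw $q\sim\nu_e$ independently.
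4. Set $X=(a,p)$ and $S=(b,q)$, and draw $T\sim B_p$.

Given $e$, each of $a,b$ is uniform on the fiber above the corresponding endpoint of $e$.

Let $\Omega$ be the total weight of the tree. The noisy edges have total weight $2^k(1+\eta)^k$. The ramps of level $k-1$ weigh at least $3m/4$ times as much. Thus (2) gives $I(X;T|S)\le4^{-k}/m\le\epsilon$, and clearly $I(S;T|X)=0$. Also,

$$\Omega\le W+4m\,2^k(1+\eta)^k.\tag{18}$$

Fix any 1-code $(U,V)$, and let $Z'=((a,U),(b,V))$. We compare $Z'$ first with $(U,V)$ and then with $(a,b)$.

### D.2 Appending the Vertices Is Almost Free

We show that

$$\mathrm L_\lambda(Z')\ge\mathrm L_\lambda(U,V)-g_R,\qquad g_R=\kappa\,\frac{1+\log(3R^2)}R.\tag{19}$$

Given $U=u$, call an $X$-side vertex of the cover *heavy* if its conditional probability is at least $1/M$. There are at most $M$ heavy vertices. By the girth bound, the edges incident to them form a forest. Root each of its components at a heavy vertex.

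Given $(b,U)$, guess that $a$ is the parent of $b$, guessing arbitrarily if $b$ is outside the forest. The guess is correct unless $a$ is not heavy or $b$ is the parent of $a$. By Markov's inequality, the first event has probability at most $H(a|U)/\log M$. Given $(a,e,p)$, the vertex $b$ is uniform on $R$ distinct neighbors, so the second has probability at most $1/R$.

Degrees in the cover are at most $3R$, and $h(x)\le x\log R+1/R$. Fano's inequality therefore gives

$$H(a|b,U)\le\Big(\frac{H(a|U)}{\log M}+\frac1R\Big)\log(3R^2)+\frac1R=\frac{H(a|U)+g_R}\kappa.$$

The same holds with the views exchanged. Now (19) follows from (4), applied to appending $(a,b)$ to $(U,V)$.

### D.3 Refining the Vertices Does Not Pay

Expanding the joint entropy in (3) gives

$$\frac2\kappa\big[\mathrm L_\lambda(Z')-\mathrm L_\lambda(a,b)\big]=\frac{H(U|a)+H(V|b)}\kappa+I(U;b|a)+I(V;a|b)-H(U|V,a,b)-H(V|U,a,b).\tag{20}$$

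Multiply by $\Omega$, and call the positive terms on the right *gains*. For a tree edge $e$, let $d_e$ be the sum of the last two entropies, conditional on that edge being drawn. Let $D_I$ be the sum of $d_e$ over the ramps of $I$. At level $k$, let it be $d_e$ for the noisy edge of $I$. The negative terms then total $\mathcal D+Wd_{\rm root}$, where

$$\mathcal D=\sum_Iw_ID_I.$$

At each vertex of the cover, the relevant encoder induces a partition of the possible points. For a pair vertex, let $s_I$ be the fraction of its fiber that separates the pair. For a triple vertex, let $n_I$ be the fraction whose partition is nontrivial. Set $n_I=0$ at level $k$.

*One ramp.* Number its vertices $0,\dots,m$, starting at the pair vertex. At vertex $t$, let $s_t$ be the fraction of the fiber that separates $x$ from $y$. For $t\ge1$, let $n_t$ be the fraction whose partition of $\{x,y,z\}$ is nontrivial. Write $d_t$ for $d_e$ on edge $t$, and $D=\sum_td_t$.

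Suppose two points with masses $u,v>0$ are merged at one end of a lifted edge and separated at the other. Conditioning on $p$ being one of them shows that the information distance on this edge is at least $u\log(1+v/u)$.

Put $\varphi(\alpha)=\alpha\log(1+1/(3\alpha))$. This function is increasing, and $h\le C\varphi$ on $(0,1/3]$. The points $x,y$ always have mass at least $1/3$. Since lifted edges have uniform endpoints,

$$|s_t-s_{t-1}|\le Cd_t\quad(t\ge1),\qquad|n_t-n_{t-1}|\le d_t/\varphi(\alpha_t)\quad(t\ge2).\tag{21}$$

An interior vertex $t$ has two edges of equal weight. Their laws have squared Hellinger distance at most $C/m^2$. By (1), the mutual information term in (20) is at most $C/m^2$ at each vertex above $t$. It is zero if the partition there is trivial. The average entropy above $t$ is at most $s_t\log3+n_th(\alpha_{t+1})$. So the gain at $t$, divided by $w_I$, is at most

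$$C\Big(\frac{s_t}\kappa+n_t\Big[\frac1{m^2}+\frac{h(\alpha_{t+1})}\kappa\Big]\Big).$$

By (21), $s_t\le s_0+CD$ and $n_t\le n_m+\sum_{u>t}d_u/\varphi(\alpha_u)$. Sum over $t=1,\dots,m-1$. Up to a universal factor, the second inequality gives $d_u$ a coefficient of at most

$$\frac{u-1}{\varphi(\alpha_u)}\Big[\frac1{m^2}+\frac{h(\alpha_u)}\kappa\Big]\le\frac3{\log m}+\frac{Cm}\kappa.$$

Here we used $r\log(1+(m-1)^2/r^2)\ge\log m$ for $1\le r\le m-1$, which follows from Bernoulli's inequality. The total interior gain of the ramp is therefore at most

$$Cw_I\Big[\Big(\frac1m+\frac m\kappa\Big)(s_0+n_m+D)+\frac D{\log m}\Big].\tag{22}$$

*The whole tree.* A nontrivial partition of a triple separates its midpoint from an endpoint. If $I',I''$ are the halves of $I$, then (21) gives

$$n_I\le s_{I'}+s_{I''}+CD_I,\qquad s_I\le n_I+CD_I.$$

On a noisy edge, the two points are independent. There $D_I$ is the sum of the two encoders' average entropies, so $s_I\le D_I/\log2$. Unrolling the recursion,

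$$s_I,\ n_I\le C\sum_{J\subseteq I}D_J.$$

The weights $w_I$ of the intervals containing $J$ sum to at most $2w_J/\eta$. Hence

$$\sum_Iw_I(s_I+n_I)\le C\mathcal D/\eta,\qquad s_{[0,1]}\le C\mathcal D.\tag{23}$$

The mutual information terms vanish at pair, triple and pendant vertices, because the law of the point does not depend on the incident edge. Apart from the share due to the root edge, the entropy gains at these vertices total at most $(C/\kappa)\sum_Iw_I(s_I+n_I+D_I)$. By (22) and (23), all gains other than that share total at most

$$C\Big[\frac1\eta\Big(\frac1m+\frac m\kappa\Big)+\frac1{\log m}\Big]\mathcal D.$$

Choose $C_1$ large, and then choose the constant in the hypothesis $\lambda\ge C/\eta^2$ large. The last display is then at most $\mathcal D/4$, and $\lambda\ge m$.

The average entropies at the two ends of the root edge differ by at most $d_{\rm root}$. Its share of the gains is thus at most

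$$(W/\kappa)\big(2s_{[0,1]}\log2+d_{\rm root}\big)\le\mathcal D/4+Wd_{\rm root},$$

by (23), provided $c_1$ is small. Substituting in (20), and decreasing $c_1$ if necessary, we conclude that

$$\mathrm L_\lambda(a,b)-\mathrm L_\lambda(Z')\ge\frac{\kappa\mathcal D}{4\Omega}\ge\frac W\Omega\,s_{[0,1]}.\tag{24}$$

### D.4 The Loss

By (19) and (24),

$$\mathrm{gap}_1(U,V)\ge\mathrm L_\lambda(a,b)-\mathrm L_\lambda(U,V)\ge\frac W\Omega s_{[0,1]}-g_R.$$

With probability at least $W/\Omega$, the vertex $a$ lies above the pair vertex of $[0,1]$. There $p$ is uniform on $\{0,1\}$ and carries a universal amount $c_0\in(0,1)$ of information about $T$. A fraction $1-s_{[0,1]}$ of these vertices merges the two points. Since $a$ is a function of $X$,

$$I(X;T|U)\ge I(X;T|U,a)\ge c_0\frac W\Omega(1-s_{[0,1]})\ge c_0\Big(\frac W\Omega-g_R\Big)-\mathrm{gap}_1(U,V).$$

The ratio $W/\Omega$ does not depend on $R$, so we may fix $R$ with $g_R\le W/(2\Omega)$.

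It remains to estimate $W/\Omega$. If $k=1$, then (18) and $\lambda\ge m$ give $W/\Omega\ge c$. If $k\ge2$, minimality of $k$ gives $2^k\le2/\sqrt{m\epsilon}$, and so $(1+\eta)^k\le4^{\eta k}\le4\epsilon^{-\eta}$. Since $m\le C/\eta$, (18) yields

$$W/\Omega\ge c\min\{1,\ \lambda\sqrt\eta\,\epsilon^{1/2+\eta}\}.$$

This proves Theorem 4. ∎
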